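# RANDOMIZED WORKING SET ALGORITHMS AND LOWER BOUNDS FOR LINEAR CHEBYSHEV PROBLEMS AND OTHER LINEAR MINIMAX PROBLEMS WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working set method for minimizing the maximum of $N$ functions of $n$ variables evaluates all the functions at each trial point (a "sweep"), but few of their gradients. We study how many sweeps such a method needs when the functions are affine. Only evaluations are counted, arithmetic is exact, and $\tilde O$ hides factors polylogarithmic in $n$, $N$ and the inverse accuracy. For linear Chebyshev approximation, a randomized algorithm comes within a factor $1+\delta$ of the optimum with $\tilde O(1+n^{1/4}\delta^{-1/2})$ sweeps and $\tilde O(n+n\delta^{-2})$ gradients. For fixed $\delta$ and $N=n^p$, with $p\ge3$ fixed, the exponent $1/4$ is optimal among randomized methods that evaluate at most a small constant times $N/n^{5/4}$ gradients. Deterministic methods need $n/2-1$ sweeps unless they evaluate more than $N-n$ gradients. For general linear minimax problems on a known compact convex set, with a known bound on the gradients, a second randomized algorithm attains high accuracy with $\tilde O(n^{2/5})$ sweeps and $\tilde O(n^2)$ gradients. Whether $2/5$ is optimal is left open.

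**Key words.** minimax, Chebyshev approximation, many constraints, working set, randomized algorithms, oracle complexity.

**AMS subject classifications.** 41A50, 65K05, 68Q25, 90C05, 90C34, 90C47

## 1. Introduction.

Fine discretization of a continuous minimax problem produces far more objectives than variables. When the objectives are affine, $\phi(x,\omega)=\langle a_\omega,x\rangle+b_\omega$, the resulting problem is

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi(x,\omega)\quad\text{s.t.}\quad x\in X,$$

where $|\Omega|=N$ and $X\subset\mathbb R^n$ is compact and convex. A closely related problem is linear Chebyshev approximation,

$$(C)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}|\phi(x,\omega)|,\quad x\in\mathbb R^n .$$

In either case $\Phi^*$ denotes the optimal value.

Zhou and Tits [23], building on Panier and Tits [20], proposed an SQP method for smooth minimax problems that evaluates every objective at each trial point but evaluates gradients only on a small working set. We call an evaluation of all $N$ objectives at one point a *sweep*. In their experiments the working set saved most of the gradient evaluations, typically at the price of a moderate increase in the number of sweeps. This raises the question of what that price must be. The affine case isolates the question, since one sweep together with all $N$ gradients reveals the whole problem. It also covers the quadratic subproblem of [23]. That subproblem takes the form (P) once a variable bounding the quadratic term is added, and a sweep then amounts to one directional derivative of every objective.

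Classical techniques give answers of order $n$. The data are determined by $n+1$ sweeps, cutting plane methods use $O(n\log(1/\epsilon))$ sweeps [19], and Clarkson's algorithm [5] uses $O(n\log N)$ rounds on average. Smaller powers of $n$ are known for methods that work with the whole matrix. Lee and Sidford [17] solve linear programs in about $\sqrt n\log(1/\epsilon)$ interior point iterations (see [1] for a version based on sampling rows). Jambulapati, Liu and Sidford [15] solve (C) within a factor $1+\delta$ by means of about $n^{1/3}\delta^{-2/3}$ linear systems.

For convex Lipschitz objectives, Carmon, Jambulapati, Jin and Sidford [3] showed that about $\epsilon^{-2/3}$ passes over the objectives are sufficient and, in high dimension, necessary; see also [2], [10]. Their hard objectives are not affine. Affine objectives are harder to conceal, because every sweep yields an exact linear measurement of every gradient. Kornowski and Shamir [16] prove lower bounds for affine objectives, but for deterministic methods and with a gradient charged as much as a sweep.

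In this paper we show that, for (C) at fixed accuracy, the answer is $n^{1/4}$. With probability at least $2/3$, a factor $1+\delta$ is reached with $\tilde O(1+n^{1/4}\delta^{-1/2})$ sweeps and $\tilde O(n+n\delta^{-2})$ gradients (Theorem 3.6). Conversely, a randomized method allowed $N_g\ge n$ gradients needs, up to a constant, $n^{1/4}(1+\delta)^{-1/2}(\ln N)^{-1/4}$ sweeps once $N$ exceeds a constant times $n^{5/4}N_g$ (Theorem 4.3). Randomization is essential: every deterministic method, including that of [23], needs $n/2-1$ sweeps in the worst case unless it evaluates more than $N-n$ gradients (Proposition 4.5).

For (P), suppose that $\|a_\omega\|\le L$ and $\operatorname{diam}X\le R$, with $L$ and $R$ known. We reach error $\epsilon LR$ with probability at least $2/3$ using $\tilde O(n^{2/5})$ sweeps and $\tilde O(n^2)$ gradients, with polylogarithmic dependence on $1/\epsilon$ (Theorem 3.7). The number of sweeps is thus a smaller power of $n$ than the interior point iteration bound. All these results count evaluations only, and no gain in running time is claimed.

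The basic algorithm samples objectives with exponential weights, as in [11], [6]. The weights depend on the running sum of the iterates. A damping term makes this sum nearly piecewise linear in the iteration index: with $T$ pieces, the relative deviation is of order $T^{-3/2}$. Two sweeps account for each piece. About $T$ further sweeps along random directions predict the effect of the deviation and reduce the error to $T^{-2}$. Combining random sketches with rejection sampling, so that the iterates stay independent of the sketch, is an idea taken from [4].

For (C) the solution lies at distance about $\sqrt n$ in a suitable metric, which leads to $T=n^{1/4}$. For (P) a difficulty arises, since the distance may be of order $n$, as in a simplex. We show that only a few directions can be responsible, and we sweep along these as they appear. The metric is rebuilt in the course of the iterations, in the spirit of the rescaling methods of [14], [8].

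The basic algorithm is stated in §2 and the upper bounds are derived in §3. Lower bounds are the subject of §4. Open questions are collected in §5, and three proofs are deferred to §6.

## 2. Preliminaries and Algorithm Statement.

A *method* is a measurable, possibly randomized, rule that adaptively requests sweeps at arbitrary points of $\mathbb R^n$ and individual gradients $a_\omega$, and then returns a point. It may store all answers and compute with them at no charge. Bounds on the number of requests are to hold on every run. After one sweep at the origin, a sweep at $d$ gives all the numbers $\langle a_\omega,d\rangle$; we then speak of a sweep *along* $d$. The symbol $\tilde O$ hides a fixed power of $\ln(3nN/\min\{\delta,1\})$ or of $\ln(3nN/\epsilon)$.

LEMMA 2.1. *Let $\xi_1,\dots,\xi_p$ be independent standard Gaussian vectors, let $a,d$ be fixed, and let $0<t<1$. With probability at least $1-4e^{-pt^2/8}$,*

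$$\Big|\frac1p\sum_{i=1}^p\langle a,\xi_i\rangle\langle \xi_i,d\rangle-\langle a,d\rangle\Big|\le t\|a\|\|d\|.$$

*Proof.* Normalize $a$ and $d$. Apply the bound $\Pr(|\chi^2_p/p-1|>t)\le2e^{-pt^2/8}$ [22, Chapter 2] to $a+d$ and to $a-d$, and subtract. □

The basic algorithm solves a feasibility problem approximately. It is given affine functions

$$\psi_\omega(z)=\beta_\omega+\langle g_\omega,z\rangle,\qquad \omega\in\Omega',\quad 2\le|\Omega'|\le 2N+1.$$

One of them is identically zero. Each of the others is a known multiple of an objective plus a known constant. The algorithm is also given a positive definite matrix $H$, a compact convex set $D$ and a number $\tau\in(0,1/10]$.

**Assumption 1.** $\langle g_\omega,H^{-1}g_\omega\rangle\le1$ for all $\omega\in\Omega'$.

**Assumption 2.** Some point $u\in D$, unknown to the algorithm, satisfies $\psi_\omega(u)\le0$ for all $\omega\in\Omega'$.

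There are two modes, which differ in how the size of $D$ is measured.

**Assumption 3.** In mode A, the diameter of $D$ in the norm $\|d\|_H=\langle d,Hd\rangle^{1/2}$ is at most a known $r\ge1$. In mode B, $H=\sum_lc_lc_l^T$ for a known finite list of vectors $c_l$, and

$$\sum_l|\langle c_l,z-z'\rangle|\le\rho\quad\forall z,z'\in D,\qquad\text{where } m=100n/\tau^2,\ \ \rho=4m .$$

By an affine change of variables we take $H=I$ and $0\in D$ until Proposition 3.4. One sweep gives the numbers $\beta_\omega$.

**Algorithm 2.1.**

*Parameters.* In mode A, $\gamma=1$ and $E=2r^2$. In mode B, $\theta=\rho^{3/5}$, $\gamma=\theta/\rho$ and $E=10\theta\rho$. In both modes, $\nu=\ln|\Omega'|$ and

$$T=\Big\lceil\big(2\nu\sqrt E/\tau\big)^{1/2}\Big\rceil,\qquad M=\Big\lceil\max\Big\{\frac{E}{\gamma\tau^2},\,2T,\,\frac{8\nu}\tau\Big\}\Big\rceil,$$

$$\eta=\frac E{\tau M},\qquad \kappa=\frac TM,\qquad\lambda=\frac\nu{\tau M}.$$

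*Step 0. Initialization.* Set $k=1$, $z_1=w_1=0$, $H_1=I$, $F_1=\emptyset$, and let $J$ be an empty list. Set $P_1=0$ in mode A and $P_1=4I$ in mode B.

*Step 1. Selection of an objective.* With $s_k=z_1+\dots+z_k$ and $B_k=P_1+\dots+P_k$, let

$$\Gamma_k(\omega)=k\beta_\omega+\langle g_\omega,s_k\rangle+2\langle g_\omega,B_kg_\omega\rangle .$$

Draw $\omega_k\in\Omega'$ with probability proportional to $\exp(\lambda\Gamma_k(\omega))$.

*Step 2. Damped step.* Let $z_k'$ minimize $2\eta\langle g_{\omega_k},z\rangle+\|z-z_k\|_{H_k}^2$ over $D$. Set

$$e_k=z_k'-w_k,\qquad z_{k+1}=z_k'-\kappa e_k,\qquad w_{k+1}=w_k+\kappa e_k .$$

*Step 3. Updates.* In mode A, leave $P_k,F_k,H_k$ unchanged. In mode B, append $\omega_k$ to $J$ with probability $m/M$, independently of everything else, and set

$$P_{k+1}=\Big(\tfrac14I+\sum_{\omega\in J}g_\omega g_\omega^T\Big)^{-1},$$

$$F_{k+1}=F_k\cup\{l:\ |\langle c_l,z_{k+1}\rangle|\ge\theta\ \text{ or }\ |\langle c_l,w_{k+1}\rangle|\ge\theta\},$$

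$$H_{k+1}=\sum_{l\notin F_{k+1}}c_lc_l^T+\gamma\sum_{l\in F_{k+1}}c_lc_l^T .$$

If $k=M$, return $y=s_M/M$ and $J$. Otherwise increase $k$ by one and go to Step 1. □

Note that $\kappa\le1/2$, $\lambda\le1/8$ and $\eta\le\gamma\tau$, and that $z_k$, $w_k$ and $y$ lie in $D$. As written, Step 1 requires the values $\Gamma_k(\omega)$ for all $\omega$ at every iteration. We show below that it can be carried out with few sweeps.

## 3. Convergence Analysis.

### 3.1. The basic algorithm.

Assumptions 1–3 are in force in Lemmas 3.1–3.3. Define

$$W=\kappa\sum_{k=1}^M\|e_k\|_{H_k}^2+\frac{\theta^2}2|F_{M+1}|,$$

the last term being absent in mode A. This quantity will control the number of sweeps.

LEMMA 3.1. $\ 2\eta\sum_{k=1}^M\langle g_{\omega_k},z_k-u\rangle+W\le2E$.

*Proof.* See the appendix. □

LEMMA 3.2. *The three terms under the following expectation are nonnegative, and*

$$\mathbb E\Big[\max_\omega\Gamma_M(\omega)+\sum_{k=1}^M|\psi_{\omega_k}(u)|+\frac W{2\eta}\Big]\le3\tau M. \tag{3.1}$$

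*Proof.* The first term is nonnegative because one $\psi_\omega$ is zero. Let $f(\Gamma)=\lambda^{-1}\ln\sum_\omega e^{\lambda\Gamma(\omega)}$. This function is convex and dominates $\max_\omega\Gamma(\omega)$. Moreover $f(0)=\tau M$, and $\nabla f(\Gamma_k)$ is the distribution used in Step 1. Put $\Gamma_0=0$ and $\ell_k=\langle g_{\omega_k},P_kg_{\omega_k}\rangle$. By convexity, $f(\Gamma_k)-f(\Gamma_{k-1})$ is at most the expectation, conditional on the earlier iterations, of

$$\psi_{\omega_k}(z_k)+2\ell_k=\langle g_{\omega_k},z_k-u\rangle-|\psi_{\omega_k}(u)|+2\ell_k .$$

Sum over $k$ and use Lemma 3.1. Since $E/\eta=\tau M$, it remains to show that $2\,\mathbb E\sum_k\ell_k\le\tau M$.

In mode A this is trivial. In mode B we use a standard determinant argument (see, *e.g.*, [12]). Appending $\omega_k$ to $J$ increases $\ln\det P_k^{-1}$ by $\ln(1+\ell_k)$, which is at least $\frac25\ell_k$ because $\ell_k\le4$. By the arithmetic-geometric mean inequality, the total increase is at most $n\ln(1+4|J|/n)\le2\sqrt{n|J|}$. Since $\mathbb E|J|=m$,

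$$\frac mM\,\mathbb E\sum_k\ell_k\le5\sqrt{nm}=\frac{\tau m}2 .\qquad\square$$

We now specify the sweeps. Call iteration 1 an *anchor*. If $j$ is the last anchor before $k$, then $k$ is an anchor whenever

$$k-j>\frac1\kappa\qquad\text{or}\qquad\sum_{i=j}^{k-1}\kappa\|e_i\|_{H_i}>\sqrt{E/T}. \tag{3.2}$$

Let $\Lambda=\ln(4|\Omega'|M/\tau)$. Sweeps are made along the following directions:

(i) $\lceil8T\Lambda\rceil$ independent standard Gaussian vectors, once, at the start;

(ii) $s_j$ and $w_j$, at each anchor $j$;

(iii) in mode B, $c_l$, when $l$ enters $F_k$;

(iv) in mode B, $B_k^{1/2}\xi$ for $\lceil8(8\nu/\tau)^2\Lambda\rceil$ independent standard Gaussian vectors $\xi$, at $k=1$ and every $\lfloor1/(8\lambda)\rfloor$ iterations thereafter.

There are at most $1+16\nu/\tau$ rounds of type (iv).

LEMMA 3.3. *There are at most $1+T+T\sqrt{W/E}$ anchors. If the Gaussian vectors are independent of the run of Algorithm 2.1, then sweeps (i)–(iv) provide, before each draw, estimates $\hat\Gamma_k$ such that, with probability at least $1-2\tau$,*

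$$\lambda|\hat\Gamma_k(\omega)-\Gamma_k(\omega)|\le3\qquad\forall\omega\in\Omega',\ \forall k\le M. \tag{3.3}$$

*Proof.* The first condition in (3.2) occurs at most $\kappa M=T$ times. By the Cauchy–Schwarz inequality, $\sum_i\kappa\|e_i\|_{H_i}\le\sqrt{TW}$, so the second occurs at most $T\sqrt{W/E}$ times.

Let $j\le k$ be the latest anchor. By Step 2, $z_i-w_i=\frac{1-2\kappa}\kappa(w_i-w_{i-1})$ for $i\ge2$. Hence

$$\Delta_k:=s_k-s_j-(k-j)w_j=\sum_{i=j+1}^k(w_i-w_j)+\frac{1-2\kappa}\kappa(w_k-w_j).$$

Let $\Pi_k$ be the orthogonal projector onto $\{c_l:l\in F_k\}^\perp$, with $\Pi_k=I$ in mode A. Then $\|\Pi_kd\|\le\|d\|_{H_i}$ for all $d$ and all $i\le k$. Indeed, in mode B,

$$\|\Pi_kd\|^2=\sum_{l\notin F_k}\langle c_l,\Pi_kd\rangle\langle c_l,d\rangle\le\|\Pi_kd\|\,\|d\|_{H_i}.$$

Both inequalities in (3.2) fail for the pair $j,k$. Therefore $\|\Pi_k(w_i-w_j)\|\le\sqrt{E/T}$ for $j\le i\le k$, and

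$$\lambda\|\Pi_k\Delta_k\|\le\frac{2\lambda}\kappa\sqrt{\frac ET}=\frac{2\nu\sqrt E}{\tau T^{3/2}}\le\sqrt T .$$

Sweeps (ii) and (iii) give $\langle g_\omega,s_k-\Pi_k\Delta_k\rangle$ exactly. Estimate $\langle g_\omega,\Pi_k\Delta_k\rangle$ from sweeps (i). By Lemma 2.1 with $t=T^{-1/2}$, with probability at least $1-\tau$ all these estimates have error at most $1/\lambda$.

Finally, $2\langle g_\omega,B_kg_\omega\rangle\le8M$. By Lemma 2.1 with $a=d=B_k^{1/2}g_\omega$ and $t=\tau/(8\nu)$, with probability at least $1-\tau$ every round of type (iv) estimates this term within $1/\lambda$ for all $\omega$. The term grows by at most 8 per iteration, hence by at most $1/\lambda$ before the next round. Adding the three errors gives (3.3). □

Step 1 is now implemented by rejection. Propose $\omega$ with probability proportional to $\exp(\lambda\hat\Gamma_k(\omega))$. Evaluate its gradient, which gives $\Gamma_k(\omega)$ exactly. Accept it with probability

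$$\min\{1,\exp(\lambda\Gamma_k(\omega)-\lambda\hat\Gamma_k(\omega)-3)\},$$

and otherwise repeat. The implemented algorithm stops and reports failure if it would exceed $1+T+T\sqrt{6/\tau}$ anchors, $12E/(\tau\theta^2)$ elements of $F_k$, or $e^6M/\tau$ proposals.

The next statement is in the original coordinates. The symbol $O^*$ hides fixed powers of $1/\tau$ and of $\ln(3nNr)$, with $r=1$ in mode B.

PROPOSITION 3.4. *The implemented algorithm always uses $O^*(r^{1/2})$ sweeps and $O^*(r^2)$ gradients in mode A, and $O^*(n^{2/5})$ sweeps and $O^*(n^2)$ gradients in mode B. Under Assumptions 1–3, the following holds with probability at least $1-10\tau$. In mode A, it returns $y\in D$ with $\psi_\omega(y)\le1$ for all $\omega$. In mode B, it returns $y\in D$ and $J$ such that, with $H_+=\frac14H+\sum_{\omega\in J}g_\omega g_\omega^T$,*

$$\psi_\omega(y)+2\langle g_\omega,H_+^{-1}g_\omega\rangle\le1\quad\forall\omega\in\Omega',\qquad\sum_{\omega\in J}|\psi_\omega(u)|\le m. \tag{3.4}$$

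*Proof.* The costs follow from the stopping rules. In mode B, note that $E=10\rho^{8/5}$, $E/\theta^2=10\rho^{2/5}$ and $E/\gamma=10\rho^2$.

Consider first an exact run of Algorithm 2.1. By (3.1),

$$\mathbb E\max_\omega\Gamma_M(\omega)\le3\tau M,\qquad\mathbb E\sum_{\omega\in J}|\psi_\omega(u)|\le3\tau m,\qquad\mathbb EW\le6E.$$

By Markov's inequality, with probability at least $1-7\tau$ these three quantities are at most $M$, $m$ and $6E/\tau$, respectively. Since $P_k\succeq P_{M+1}$ for all $k\le M$,

$$\Gamma_M(\omega)/M\ge\psi_\omega(y)+2\langle g_\omega,P_{M+1}g_\omega\rangle .$$

Thus the asserted inequalities hold on this event, and the first two stopping rules are not triggered.

Now fix the Gaussian vectors. Then $\hat\Gamma_k$ depends only on the earlier accepted indices and the earlier choices in Step 3. If (3.3) holds at iteration $k$, each proposal is accepted with probability at least $e^{-6}$, and the accepted index has exactly the distribution required in Step 1. Hence the implemented run, with the stopping rules ignored, can be coupled with an exact run that is independent of the Gaussian vectors, so that the two agree until (3.3) first fails for the exact run. By Lemma 3.3, such a failure has probability at most $2\tau$. The expected number of proposals made before any failure is at most $e^6M$, so the third stopping rule adds at most $\tau$ to the failure probability. □

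### 3.2. Chebyshev problems.

A suitable metric can be found cheaply. The halving argument behind the next lemma is known from [13], [7]; we only need to carry it out with sweeps.

LEMMA 3.5. *With $O(\ln^2(3N))$ sweeps and $O(n\ln(3N))$ gradients one can find a list $J_0$ of $O(n\ln(3N))$ indices such that, with probability at least $14/15$,*

$$a_\omega a_\omega^T\preceq\bar H:=3\sum_{\omega'\in J_0}a_{\omega'}a_{\omega'}^T\qquad\forall\omega\in\Omega. \tag{3.5}$$

*Proof.* See the appendix. □

THEOREM 3.6. *For every $\delta>0$ there is a randomized method for (C) that uses $\tilde O(1+n^{1/4}\delta^{-1/2})$ sweeps and $\tilde O(n+n\delta^{-2})$ gradients and, on every instance, returns $x$ with $\Phi(x)\le(1+\delta)\Phi^*$ with probability at least $2/3$.*

*Proof.* Suppose that (3.5) holds. All $a_\omega$ lie in the range of $\bar H$, so we may restrict $x$ to that subspace, on which $\bar H$ is positive definite. Let $x^*$ be optimal, let $x_0$ minimize $\sum_{\omega\in J_0}\phi(x,\omega)^2$, and put $\zeta=\sqrt{3|J_0|}$. Orthogonality of the least squares residual, followed by (3.5), gives

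$$\|x_0-x^*\|_{\bar H}\le\zeta\Phi^*,\qquad\Phi^*\le\Phi(x_0)\le(1+\zeta)\Phi^*. \tag{3.6}$$

If $\Phi(x_0)=0$ we are done. Otherwise, a level $v>0$ is tested by running mode A on the functions $(\pm\phi(x,\omega)-v)/(\delta v/3)$, with

$$H=\Big(\frac3{\delta v}\Big)^2\bar H,\qquad D=\{x:\|x-x_0\|_{\bar H}\le\zeta v\},\qquad r=\max\{1,6\zeta/\delta\}.$$

The test succeeds if a final sweep shows that $\Phi(y)\le(1+\delta/3)v$. When $v\ge\Phi^*$, Assumptions 1–3 hold with $u=x^*$, and the test succeeds with probability at least $1-10\tau$.

Bisect the interval $[\Phi(x_0)/(1+\zeta),\Phi(x_0)]$, lowering the upper end after a success and raising the lower end otherwise. Stop when its length is at most $\min\{\delta,1\}\Phi(x_0)/(3+3\zeta)$. This takes $\tilde O(1)$ tests, and we let $1/\tau$ be 40 times their number. With probability at least $3/4$, no test with $v\ge\Phi^*$ fails. The lower end then never exceeds $\Phi^*$, and the best point found satisfies

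$$\Phi(x)\le(1+\delta/3)(1+\min\{\delta,1\}/3)\,\Phi^*\le(1+\delta)\Phi^*.$$

The total failure probability is at most $1/15+1/4<1/3$. The costs follow from Lemma 3.5 and Proposition 3.4. □

### 3.3. General problems at high accuracy.

THEOREM 3.7. *Let $X$ be a known compact convex set of diameter at most $R$, and let $\|a_\omega\|\le L$ for all $\omega$, where $L,R>0$ are known. For every $\epsilon\in(0,1)$ there is a randomized method for (P) that uses $\tilde O(n^{2/5})$ sweeps and $\tilde O(n^2)$ gradients and returns $x\in X$ with $\Phi(x)\le\Phi^*+\epsilon LR$ with probability at least $2/3$.*

*Proof.* Fix $x_0\in X$ and a minimizer $x^*$. We describe a test of a level $v\in[\Phi(x_0)-LR,\Phi(x_0)]$. It maintains a point $x\in X$, a number $\mu>0$, a compact convex set $D\subseteq X$, and a list of vectors $c_l$ with $H=\sum_lc_lc_l^T\succ0$. Put

$$\sigma_\omega=v+\mu-\phi(x,\omega).$$

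If $v\ge\Phi^*$, the following conditions will be preserved:

(a) $\sigma_\omega>0$ and $\langle a_\omega,H^{-1}a_\omega\rangle\le\sigma_\omega^2$ for all $\omega$;

(b) $x^*\in D$;

(c) $\sum_l|\langle c_l,z-z'\rangle|\le\rho$ for all $z,z'\in D$.

They hold initially for $x=x_0$, $\mu=2LR$ and $D=X$, with the $c_l$ equal to the coordinate vectors divided by $R$.

One phase of the test runs mode B on $\psi_\omega=(\phi(\cdot,\omega)-v)/\sigma_\omega$. Conditions (a)–(c) give Assumptions 1–3 with $u=x^*$. Suppose that (3.4) holds, and set

$$x_+=\tfrac34x+\tfrac14y,\qquad\mu_+=\tfrac34\mu,\qquad D_+=\Big\{z\in D:\sum_{\omega\in J}|\psi_\omega(z)|\le m\Big\}.$$

The new list consists of the vectors $c_l/2$ and $g_\omega$, $\omega\in J$, so its matrix is $H_+$.

Condition (b) follows from (3.4). Condition (c) holds because the new sum is at most $\rho/2+2m=\rho$. For (a), let $p_\omega=\langle a_\omega,H_+^{-1}a_\omega\rangle/\sigma_\omega^2$. By (3.4), the new value of $\sigma_\omega$ is

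$$\sigma_\omega\Big(\frac34-\frac14\psi_\omega(y)\Big)\ge\sigma_\omega\frac{1+p_\omega}2 .$$

This is positive and at least $\sigma_\omega\sqrt{p_\omega}$, as required.

After $\lceil\log_{4/3}(4/\epsilon)\rceil$ phases, (a) gives $\Phi(x)<v+\mu\le v+\epsilon LR/2$. The test succeeds if a final sweep confirms that $\Phi(x)\le v+\epsilon LR/2$. It fails otherwise, and also if a phase reports failure, $D$ becomes empty, or some $\sigma_\omega$ is nonpositive.

Bisect on $v$ as in Theorem 3.6 until the interval has length at most $\epsilon LR/2$. There are $O(\ln^2(3/\epsilon))$ phases in all, and we let $1/\tau$ be 30 times their maximum number. With probability at least $2/3$, no test with $v\ge\Phi^*$ fails. The best point found then has the stated accuracy. □

COROLLARY 3.8. *For $0<\delta\le1$, problem (C) can be solved within a factor $1+\delta$, with probability at least $3/5$, using $\tilde O(n^{2/5})$ sweeps and $\tilde O(n^2)$ gradients.*

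*Proof.* Compute $\bar H$ and $x_0$ as in Theorem 3.6. Apply Theorem 3.7 in the norm $\|\cdot\|_{\bar H}$ to the objectives $\pm\phi(\cdot,\omega)$, on the ball of radius $\zeta\Phi(x_0)$ about $x_0$. By (3.5) and (3.6), $L=1$ and $R\le2\zeta(1+\zeta)\Phi^*$. Take $\epsilon=\delta/(2\zeta(1+\zeta))$. □

## 4. Lower Bounds.

Throughout this section the problem is (C), and a method uses at most $N_s$ sweeps and $N_g$ gradients. We say that an index is *read* when its gradient is evaluated. The offsets $b_\omega$ will be known in advance. We append a sweep at the returned point and now write $T=N_s+1$. If $T\le n$, we may assume by orthogonalization that there are exactly $T$ sweeps, along orthonormal vectors $d_1,\dots,d_T$, and that the returned point lies in their span.

The following fact is standard. Related arguments, including the use of truncated likelihood ratios, appear in [21].

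LEMMA 4.1. *Let $h_\omega$ be independent standard Gaussian vectors. Suppose that a deterministic procedure adaptively reads some of them and obtains all $\langle h_\omega,d_t\rangle$ for orthonormal $d_1,d_2,\dots$. Given the answers so far, the components of the unread $h_\omega$ orthogonal to the directions already used are independent standard Gaussian vectors in that subspace.*

*Proof.* Proceed by induction. Given the past, the next request is fixed. It reveals either one of these components or one fixed coordinate of each, and the remaining coordinates are independent of what is revealed. □

Let $\xi_{\omega,t}=\langle h_\omega,d_t\rangle$ if $\omega$ is unread at sweep $t$, and let $\xi_{\omega,t}$ be a fresh $N(0,1)$ variable otherwise. By the lemma, given everything before sweep $t$, these are independent $N(0,1)$ variables.

We now construct the hard instances. Assume that

$$n\ge100,\qquad T\le n^{1/4},\qquad N_g\ge n,\qquad N\ge5\cdot10^5\,n^{5/4}N_g, \tag{4.1}$$

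and put $K=16T$ and $B=1600\,T^2KN_g$. One objective is $\langle u_0,x\rangle-1$, where $u_0\sim N(0,I/K)$. Every other index $\omega$ has $b_\omega=0$ and carries an independent standard Gaussian vector $h_\omega$.

Among these other indices we form $T$ *levels*, each consisting of $K$ groups of $B$ indices. By (4.1), at least $16n$ indices are left over. In each group, one *hidden* index is chosen uniformly and independently. Let $u_j$ be the average of $h_\omega$ over the $K$ hidden indices of level $j$.

For $0\le j\le T$, *model $j$* is the random instance with

$$a_\omega=\begin{cases}h_\omega-u_{i-1}&\text{if $\omega$ is hidden in a level } i\le j,\\ h_\omega&\text{otherwise.}\end{cases}$$

We write $\Pr_j$ for probabilities in model $j$. In model $T$, the hidden gradients of level $i$ average to $u_i-u_{i-1}$, so a good point must have a large inner product with every $u_i$. On the other hand, the shift $u_{i-1}$ is too small to be noticed by sweeps chosen without knowledge of it. To make this precise, let $\mathcal G_j$ be the event

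$$\sum_{t=1}^j\langle u_j,d_t\rangle^2\le1 .$$

LEMMA 4.2. *Under (4.1), for every deterministic method and $0\le j<T$,*

$$\Pr\nolimits_{j+1}(\mathcal G_{j+1})\ge\Pr\nolimits_j(\mathcal G_j)-\frac1{10T}-e^{-3T}.$$

*Proof.* See the appendix. □

THEOREM 4.3. *There is an absolute constant $c>0$ with the following property. Let $N_g\ge n\ge100$, $N\ge5\cdot10^5n^{5/4}N_g$ and $\delta>0$. Suppose that a randomized method for (C) uses at most $N_s$ sweeps and $N_g$ gradients and, on every instance, returns $x$ with $\Phi(x)\le(1+\delta)\Phi^*$ with probability at least $1/2$. Then*

$$N_s+1\ge\frac{c\,n^{1/4}}{(1+\delta)^{1/2}(\ln N)^{1/4}} .$$

*Proof.* We may assume $T\le n^{1/4}$. Run the method on model $T$. Since $\mathcal G_0$ is certain, Lemma 4.2, applied for each value of the method's random seed, gives

$$\Pr\nolimits_T(\mathcal G_T)\ge0.9-Te^{-3T}\ge0.85 .$$

A $p\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt p-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [9, Theorem II.13]. Apply this to $p=16n$ leftover indices, with $t=\sqrt n$. With probability at least $0.95$, we obtain $\|x\|\le2\Phi(x)$ for all $x$. On this event and $\mathcal G_T$, the returned point satisfies

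$$2\Phi(x)\ge\|x\|\ge\langle u_T,x\rangle=\langle u_0,x\rangle+\sum_{i=1}^T\langle u_i-u_{i-1},x\rangle\ge1-(T+1)\Phi(x).$$

Hence

$$\Phi(x)\ge\frac1{4T}. \tag{4.2}$$

Next we bound $\Phi^*$. The vectors $\sqrt Ku_0,\dots,\sqrt Ku_T$ are the rows of a standard Gaussian matrix $U$, and $\mathbb E(UU^T)^{-1}=I/(n-T-2)$ [18, Chapter 3]. Let $\bar x$ be the least norm solution of $\langle u_i,\bar x\rangle=1$, $0\le i\le T$. Then

$$\mathbb E\|\bar x\|^2=\frac{K(T+1)}{n-T-2}\le\frac{64T^2}n,$$

so $\|\bar x\|^2\le1280\,T^2/n$ with probability at least $0.95$.

Condition on the hidden indices and on all the $u_i$. The objective containing $u_0$ vanishes at $\bar x$. Every other objective equals $\langle h_\omega,\bar x\rangle$ or, if $\omega$ is hidden in level $i$, $\langle h_\omega-u_i,\bar x\rangle$. Deviations from a Gaussian sample mean are independent of that mean. Thus each of these values is a centered Gaussian variable of variance at most $\|\bar x\|^2$. With probability at least $0.95$, all of them are at most $\|\bar x\|\sqrt{2\ln(40N)}$ in modulus.

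With probability at least $0.7$, therefore, (4.2) holds together with $\Phi^*\le C\,T\sqrt{(\ln N)/n}$, where $C$ is an absolute constant. This event meets the event that the method succeeds. Consequently $1\le4C(1+\delta)T^2\sqrt{(\ln N)/n}$, which is the claim. □

Theorems 3.6 and 4.3 together yield the following.

COROLLARY 4.4. *Fix $\delta>0$ and $p\ge3$, and let $N=\lceil n^p\rceil$. Consider randomized methods that solve (C) within a factor $1+\delta$ with probability at least $2/3$ and evaluate at most $N/(5\cdot10^5n^{5/4})$ gradients. As $n\to\infty$, the least number of sweeps for such a method is $n^{1/4}$ up to factors polylogarithmic in $n$.* □

Finally, we show that the gradient count in Theorem 3.6 is nearly optimal for fixed $\delta$, and that randomization cannot be avoided. Part (ii) adapts the classical resisting oracle argument [19].

PROPOSITION 4.5. *Let $N\ge n$. Suppose that a method for (C) returns an exact solution with positive probability on every instance with $\Phi^*=0$, as it must in order to achieve any finite approximation factor. Then (i) $N_s+N_g\ge n-1$; and (ii) if the method is deterministic and $N_g\le N-n$, then $N_s\ge n/2-1$.*

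*Proof.* (i) Take $n$ objectives $\langle h_\omega,x\rangle-1$ with independent standard Gaussian $h_\omega$, and let the others be zero. Almost surely $\Phi^*=0$. If $N_s+N_g\le n-2$, at least $T+1$ of these $n$ indices remain unread. If the returned point is exact, the all-ones vector lies in the column space of some $(T+1)\times T$ submatrix of $(\xi_{\omega,t})$. The entries of this matrix are independent Gaussian variables, so this has probability zero.

(ii) Suppose that $N_s<n/2-1$, so that $2T<n$. Let one objective be $\langle v_0,x\rangle-1$, where $v_0$ is a unit vector, and report all unassigned objectives as zero. When sweep $t$ is requested, choose a unit vector $v_t$ orthogonal to $d_1,\dots,d_t,v_0,\dots,v_{t-1}$. Assign the objective $\langle v_{t-1}-v_t,x\rangle$ to an index that is neither read nor assigned. It vanishes on $d_1,\dots,d_{t-1}$, so all earlier answers remain correct.

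For the resulting instance, $\Phi(v_0+\dots+v_T)=0$. Every exact solution has $\langle v_T,x\rangle=1$, whereas the returned point is orthogonal to $v_T$. □

## 5. Conclusion.

For linear Chebyshev problems at fixed accuracy, in the regime of Corollary 4.4, a small working set costs about $n^{1/4}$ sweeps with randomization and order $n$ sweeps without it. For accuracy $\delta$ polynomially small in $n$, Theorem 4.3 and Corollary 3.8 place the best exponent between $1/4$ and $2/5$, provided $N$ is a sufficiently large fixed power of $n$ and $\tilde O(n^2)$ gradients are allowed. We have not closed this gap.

The lower bounds apply to every method for nonlinear minimax problems that accesses the objectives through sweeps and gradients. The upper bounds have been proved only for affine objectives. The algorithms store the results of their sweeps and have large constants, and they have not been tested numerically.

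## 6. Appendix: Proofs.

### 6.1. Proof of Lemma 3.1.

The point $z_k'$ is the projection of $z_k-\eta H_k^{-1}g_{\omega_k}$ onto $D$ in the norm $\|\cdot\|_{H_k}$, and $H_k\succeq\gamma I$. Hence

$$\|z_k'-u\|_{H_k}^2\le\|z_k-u\|_{H_k}^2-2\eta\langle g_{\omega_k},z_k-u\rangle+\frac{\eta^2}\gamma,\qquad\|z_k'-z_k\|_{H_k}\le\frac\eta{\sqrt\gamma}\le1. \tag{6.1}$$

Expanding the squares gives

$$\|z_{k+1}-u\|_{H_k}^2+\|w_{k+1}-u\|_{H_k}^2=\|z_k'-u\|_{H_k}^2+\|w_k-u\|_{H_k}^2-2\kappa(1-\kappa)\|e_k\|_{H_k}^2 . \tag{6.2}$$

Write $u^l=\langle c_l,u\rangle$, and similarly for other vectors. Define

$$V_k=\|z_k-u\|_{H_k}^2+\|w_k-u\|_{H_k}^2+\sum_{l\notin F_k}\big(10\theta|u^l|-2(u^l)^2\big),$$

omitting the sum in mode A. In that mode, clearly $V_k\ge0$ and $V_1\le E$.

In mode B, an index $l\notin F_k$ contributes to $V_k$ the total amount

$$(z_k^l)^2+(w_k^l)^2-2u^l(z_k^l+w_k^l)+10\theta|u^l| .$$

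This is nonnegative because $|z_k^l|,|w_k^l|<\theta$. Thus $V_k\ge0$ again, and $V_1=10\theta\sum_l|u^l|\le E$.

Suppose that $l\in F_{k+1}\setminus F_k$, and abbreviate $z=z_{k+1}^l$ and $w=w_{k+1}^l$. Both are convex combinations of $\langle c_l,z_k'\rangle$ and $w_k^l$. By (6.1) and $\theta\ge1$, they are at most $2\theta$ in modulus. Moreover $z^2+w^2\ge\theta^2$, $\gamma\le1/2$ and $\gamma|u^l|\le\gamma\rho=\theta$. Moving $l$ into $F_{k+1}$ therefore lowers the potential by

$$(1-\gamma)\big(z^2+w^2-2u^l(z+w)\big)+10\theta|u^l|-2\gamma(u^l)^2\ge\frac{\theta^2}2 .$$

Together with (6.1), (6.2) and $\kappa\le1/2$, this gives

$$2\eta\langle g_{\omega_k},z_k-u\rangle+\kappa\|e_k\|_{H_k}^2+\frac{\theta^2}2|F_{k+1}\setminus F_k|\le V_k-V_{k+1}+\frac{\eta^2}\gamma,$$

with the third term absent in mode A. Sum over $k$ and note that $\eta^2M/\gamma\le E$. □

### 6.2. Proof of Lemma 3.5.

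Start with $U=\Omega$ and $J_0$ empty, and perform $k_0=\lceil\log_4(30N)\rceil$ rounds, stopping if $U$ becomes empty. In each round, append to $J_0$ a sample of $8n$ independent uniform elements of $U$, read them, and put $A=\sum_{\omega\in J_0}a_\omega a_\omega^T$.

One sweep along a standard Gaussian vector of $\ker A$ identifies, almost surely, the $a_\omega$ that lie in the range of $A$. Next, make $\lceil32\ln(120Nk_0)\rceil$ sweeps along vectors $(A^+)^{1/2}\xi$, where $A^+$ is the pseudoinverse and the $\xi$ are independent standard Gaussian vectors. By Lemma 2.1, these estimate all $\langle a_\omega,A^+a_\omega\rangle$ with relative error at most $1/2$, except on an event whose probability over all rounds is at most $1/30$.

Remove from $U$ those $\omega$ for which $a_\omega$ is in the range of $A$ and the estimate is at most $3/2$. When the estimates are accurate, every removed index satisfies $a_\omega a_\omega^T\preceq3A$, and every index with $a_\omega a_\omega^T\preceq A$ is removed.

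Now consider any $8n+1$ vectors $v_i$, and let $S=\sum_iv_iv_i^T$. The relation $v_iv_i^T\preceq S-v_iv_i^T$ fails exactly when $\langle v_i,S^+v_i\rangle>1/2$. These numbers sum to at most $n$, so it fails for at most $2n$ indices. Apply this to the sample together with one further uniform element of $U$. By exchangeability, the expected fraction of $U$ violating $a_\omega a_\omega^T\preceq A$ is at most $1/4$.

Hence the probability that all estimates are accurate and $U$ is nonempty at the end is at most $N4^{-k_0}\le1/30$. Since $A$ increases from round to round, (3.5) holds with probability at least $14/15$. □

### 6.3. Proof of Lemma 4.2.

Condition on all random data outside level $j+1$. This fixes $u_j$ and all objectives outside that level, and these are the same in models $j$ and $j+1$. Let $\mathcal H$ be the event that no hidden index of level $j+1$ is read before sweep $j+1$.

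First consider model $j+1$, and condition also on the hidden indices. The shifts are then fixed, so Lemma 4.1 applies to the vectors $h_\omega$ of level $j+1$. On $\mathcal H$,

$$K\sum_{t=1}^{j+1}\langle u_{j+1},d_t\rangle^2=\sum_{t=1}^{j+1}\Big(K^{-1/2}\sum_{\omega}\xi_{\omega,t}\Big)^2,$$

where the inner sum runs over the hidden indices of level $j+1$. The right-hand side has the $\chi^2_{j+1}$ distribution. Since $\mathbb E\exp(\chi^2_T/4)=2^{T/2}$,

$$\Pr\nolimits_{j+1}(\mathcal H\setminus\mathcal G_{j+1})\le\Pr(\chi^2_T>16T)\le e^{-3T}. \tag{6.3}$$

It remains to bound $\Pr_{j+1}(\mathcal H)$ from below. For $t\le j$, let $\alpha_t=\langle u_j,d_t\rangle$ if $\sum_{i\le t}\langle u_j,d_i\rangle^2\le1$, and let $\alpha_t=0$ otherwise. Each $\alpha_t$ is determined before sweep $t$ is answered, and $\sum_t\alpha_t^2\le1$. In model $j$, define for each $\omega$ of level $j+1$

$$Z_\omega=\exp\Big(-\sum_{t\le j}\alpha_t\xi_{\omega,t}-\frac12\sum_{t\le j}\alpha_t^2\Big).$$

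Successive conditioning gives

$$\mathbb E_jZ_\omega=1,\qquad\mathbb E_jZ_\omega Z_{\omega'}=1\quad(\omega\ne\omega'),\qquad\mathbb E_jZ_\omega^2\le e. \tag{6.4}$$

Fix the hidden indices of level $j+1$ and consider the answers given before sweep $j+1$. By Lemma 4.1, until one of these indices is read, the conditional distribution of each answer is the same in the two models, with one exception. At sweep $t$, the $K$ hidden entries have mean $-\langle u_j,d_t\rangle$ in model $j+1$ and mean zero in model $j$. On $\mathcal H\cap\mathcal G_j$, the likelihood ratio is therefore the product of $Z_\omega$ over the hidden indices.

In model $j$, these hidden indices are independent of the run. Averaging over them yields

$$\Pr\nolimits_{j+1}(\mathcal H\cap\mathcal G_j)=\mathbb E_j\Big[1_{\mathcal G_j}\prod_{i=1}^K(Y_i-Y_i')\Big].$$

Here $BY_i$ is the sum of $Z_\omega$ over group $i$, and $BY_i'$ is the sum over the indices of that group read before sweep $j+1$. By (6.4), $\mathbb E_j|Y_i-1|\le\sqrt{2/B}$. At most $N_g$ indices are read, so the Cauchy–Schwarz inequality gives

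$$\mathbb E_j\sum_iY_i'\le\frac{\sqrt{N_g}}B\Big(\mathbb E_j\sum_\omega Z_\omega^2\Big)^{1/2}\le\sqrt{\frac{3N_gK}B}.$$

For nonnegative numbers $y_i$ one has $\prod_iy_i\ge1-\sum_i\max\{1-y_i,0\}$. Since $K\le N_g$, we conclude that

$$\Pr\nolimits_{j+1}(\mathcal H)\ge\Pr\nolimits_j(\mathcal G_j)-K\sqrt{\frac2B}-\sqrt{\frac{3N_gK}B}\ge\Pr\nolimits_j(\mathcal G_j)-\frac1{10T}.$$

Combining this with (6.3) and removing the conditioning proves the lemma. □

## REFERENCES

[1] S. Apers and S. Gribling, *Quantum Speedups for Linear Programming via Interior Point Methods*, arXiv:2311.03215, 2023.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Stochastic Bias-Reduced Gradient Methods*, arXiv:2106.09481, 2021.

[3] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss*, in Proc. COLT, 2021; arXiv:2105.01778.

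[4] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *A Whole New Ball Game: A Primal Accelerated Method for Matrix Games and Minimizing the Maximum of Smooth Functions*, in Proc. SODA, 2024; arXiv:2311.10886.

[5] K. L. Clarkson, *Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small*, J. ACM, 42 (1995), pp. 488–499.

[6] K. L. Clarkson, E. Hazan, and D. P. Woodruff, *Sublinear Optimization for Machine Learning*, J. ACM, 59 (2012).

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform Sampling for Matrix Approximation*, in Proc. ITCS, 2015.

[8] D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling Algorithms for Conic Feasibility*, Math. Oper. Res., 45 (2020), pp. 732–754.

[9] K. R. Davidson and S. J. Szarek, *Local Operator Theory, Random Matrices and Banach Spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

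[10] E. Gladin, A. Popova, and G. Babinskii, *Sampled-Max Subgradient Method for Convex Finite-Max Optimization*, arXiv:2609.32872, 2026.

[11] M. D. Grigoriadis and L. G. Khachiyan, *A Sublinear-Time Randomized Approximation Algorithm for Matrix Games*, Oper. Res. Lett., 18 (1995), pp. 53–58.

[12] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic Regret Algorithms for Online Convex Optimization*, Machine Learning, 69 (2007), pp. 169–192.

[13] E. Hazan and Z. Karnin, *Volumetric Spanners: An Efficient Exploration Basis for Learning*, J. Mach. Learn. Res., 17 (2016).

[14] R. Hoberg and T. Rothvoss, *An Improved Deterministic Rescaling for Linear Programming Algorithms*, in Proc. IPCO, 2017.

[15] A. Jambulapati, Y. P. Liu, and A. Sidford, *Improved Iteration Complexities for Overconstrained p-Norm Regression*, in Proc. STOC, 2022.

[16] G. Kornowski and O. Shamir, *The Oracle Complexity of Simplex-Based Matrix Games: Linear Separability and Nash Equilibria*, in Proc. COLT, 2025.

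[17] Y. T. Lee and A. Sidford, *Path Finding Methods for Linear Programming*, in Proc. FOCS, 2014.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[20] E. R. Panier and A. L. Tits, *A Globally Convergent Algorithm with Adaptively Refined Discretization for Semi-Infinite Optimization Problems Arising in Engineering Design*, IEEE Trans. Automat. Control, 34 (1989), pp. 903–908.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law*, in Proc. STOC, 2018.

[22] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[23] J. L. Zhou and A. L. Tits, *An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions*, SIAM J. Optim., 6 (1996), pp. 461–487.
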